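# Newton Tracking over Directed and Time-Varying Networks: Exact Stability Threshold and Tight Linear Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Newton tracking algorithm of Zhang, Ling and So for minimizing a sum of $\mu$-strongly convex, $L$-smooth functions over a network. Its linear convergence is known for a fixed symmetric mixing matrix and a regularization parameter $\epsilon$ of order at least $L^2/\mu$. We remove both restrictions. For every $\epsilon\ge L+\mu$, the algorithm converges globally and linearly on all jointly connected, doubly stochastic, directed networks if its consensus gain satisfies $\alpha<\mu^2/(2\epsilon+2L-3\mu)$. This threshold is exact. For larger $\epsilon$, we determine up to a constant how the admissible gain grows as the network approaches a fixed symmetric one. In the original setting, this gives a rate that is tight on every graph and a global complexity that improves the known local one. A push-sum variant covers unbalanced networks.

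## I. INTRODUCTION

We consider $n\ge2$ nodes that cooperate to compute
$$x^*=\arg\min_{x\in\mathbb R^p}\ \sum_{i=1}^n f_i(x).\tag{1}$$
Only node $i$ knows $f_i$, whose Hessian has eigenvalues in $[\mu,L]$. The communication links may be one-way and may change at every iteration. We write $\kappa_f=L/\mu$ and let $\kappa_g$ denote the condition number of the network. By complexity we mean the number of iterations per digit of accuracy.

First-order methods for (1) are well developed. EXTRA [3] converges linearly on fixed undirected networks. DIGing and Push-DIGing [4] do so on time-varying networks, with step sizes that depend on the size and connectivity of the network. EXTRA-type methods on time-varying balanced networks are analyzed in [5], and passivity gives sufficient gain conditions for related methods in [6], [7]. Optimal first-order complexities are known for fixed [8] and time-varying [9] networks.

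Second-order methods include ESOM [10], methods with several consensus rounds per iteration [12], [13], and Newton–Raphson consensus, which converges locally on lossy directed networks [14]. Newton tracking [1] uses one local Hessian and one exchanged vector per iteration. Zhang, Ling and So proved that it converges linearly when the mixing matrix $W$ is fixed and symmetric and
$$\epsilon-\alpha\lambda_{\max}(I-W)>4L^2/\mu .$$
Their journal version [2] gives, near the solution, the complexity
$$O\big(\kappa_f^2+\kappa_f\sqrt{\kappa_g}+\kappa_g^{3/2}/\kappa_f\big).$$
SoPro [11] contains the same recursion as a special case. Its analysis also uses a fixed undirected network and a regularization that grows like $L^2/\mu$.

This paper strengthens the theorem of [1] as follows.

- **Theorem 1** covers every network and parameter pair allowed in [1], as well as directed and time-varying perturbations. On fixed undirected networks it gives the global complexity $O(\kappa_f^2+\sqrt{\kappa_f\kappa_g})$.
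- **Theorem 2** allows $\epsilon$ as small as $L+\mu$ on every jointly connected doubly stochastic network.
- **Theorem 3** treats column-stochastic weights by a push-sum variant.
- **Theorem 4** shows that the threshold of Theorem 2 is exact. It also shows that the perturbation condition and the fixed-network rate of Theorem 1 are tight up to absolute constants.

**Notations.** For $z=[z_1;\dots;z_n]\in\mathbb R^{np}$, let $\bar z=\frac1n\sum_i z_i$. We identify a vector in $\mathbb R^p$ with its $n$-fold copy, and an $n\times n$ matrix $W$ with $W\otimes I_p$. We write $\|z\|_M^2=\langle z,Mz\rangle$. The smallest nonzero eigenvalue is denoted by $\hat\lambda_{\min}$.

## II. PROBLEM FORMULATION AND ALGORITHM DEVELOPMENT

### A. Problem Formulation

Node $i$ keeps a copy $x_i$ of the variable, so (1) amounts to minimizing $f(x)=\sum_i f_i(x_i)$ subject to $x_1=\dots=x_n$. At time $t$ the network is described by a nonnegative matrix $W^t$, where $w_{ij}^t>0$ only if $j=i$ or $j$ can send to $i$. For doubly stochastic $W^t$, define the disagreement
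$$D_t(z)=\langle z,(I-W^t)z\rangle=\tfrac12\sum_{i,j}w_{ij}^t\|z_i-z_j\|^2 .$$

**Assumption 1.** Every $W^t$ is doubly stochastic. There are an integer $T\ge1$ and $\gamma>0$ such that, for all $t$ and $z$,
$$\frac1T\sum_{s=t}^{t+T-1}D_s(z)\ge\gamma\|z-\bar z\|^2.\tag{2}$$

This holds if the nonzero weights are bounded away from zero and any $T$ consecutive graphs have a connected union.

We use two more constants. The first is any $\Lambda>0$ such that
$$\|(I-W^t)z\|^2\le\Lambda D_t(z)\quad\text{for all }t,z.\tag{3}$$
By Jensen's inequality, $\Lambda=2$ is always valid. By Cauchy–Schwarz, (3) implies $D_t(z)\le\Lambda\|z\|^2$. We set $\kappa_g=\Lambda/\gamma$.

The second measures the distance to a fixed undirected network. We say that the network has *deviation* $\eta$ if some symmetric $W$, with $W1_n=1_n$ and $0\preceq I-W\preceq\Lambda I$, satisfies
$$\|(W^t-W)z\|^2\le\eta D_t(z)\quad\text{for all }t,z.\tag{4}$$
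Taking $W=I$ shows that $\eta=\Lambda$ is always valid. The setting of [1] is the special case
$$\eta=0,\qquad T=1,\qquad\gamma=\hat\lambda_{\min}(I-W),\qquad\Lambda=\lambda_{\max}(I-W).$$

### B. Algorithm Development

Fix $\epsilon,\alpha>0$ and let $H^t=\nabla^2f(x^t)+\epsilon I$. Starting from any $x^0$ and $u^0=(H^0)^{-1}\nabla f(x^0)$, Newton tracking performs
$$\begin{aligned}x^{t+1}&=x^t-u^t,\qquad z^t=2x^{t+1}-x^t,\\ u^{t+1}&=(H^{t+1})^{-1}\big[H^tu^t+\nabla f(x^{t+1})-\nabla f(x^t)+r^t\big],\end{aligned}\tag{5}$$
with the consensus term
$$r^t=\alpha(I-W^t)z^t.\tag{6}$$
This is the recursion of [1], run with the current mixing matrix.

Doubly stochastic weights may be unavailable on a directed network. Column-stochastic weights only require each node to know its out-degree.

**Assumption 1′.** Every $W^t$ is column stochastic with positive diagonal, and its nonzero entries are at least $\underline w>0$. Any $T$ consecutive graphs have a strongly connected union.

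In this case we keep (5) and compute $r^t$ with the help of push-sum [18]. Set $\pi_i^0=1$, $\xi^0=z^{-1}=x^0$ and $\omega_i^t=\min\{1,\pi_i^t\}$, and let
$$\begin{aligned}\pi_i^{t+1}&=\sum_jw_{ij}^t\pi_j^t,\\ \pi_i^{t+1}\xi_i^{t+1}&=\sum_jw_{ij}^t\big[\omega_j^tz_j^t+(\pi_j^t-\omega_j^t)\xi_j^t\big],\\ r_i^t&=\alpha\big[\omega_i^{t+1}(z_i^t-\xi_i^{t+1})-(1-\omega_i^t)(z_i^t-z_i^{t-1})\big].\end{aligned}\tag{7}$$
Each message consists of one vector and one scalar. For doubly stochastic weights, $\pi_i^t=\omega_i^t=1$ and (7) reduces to (6).

## III. CONNECTIONS WITH EXISTING APPROACHES

### A. Connection with Primal-dual Analysis

The proof in [1] measures the distance to a saddle point of the problem with constraint $(I-W)^{1/2}x=0$, and so needs a fixed symmetric $W$. It gives a contraction factor $1/(1+\delta')$, where the formula for $\delta'$ implies
$$\frac1{\delta'}\ge\max\Big\{\frac\epsilon\mu,\frac{\epsilon}{\alpha\gamma}\Big\}\ge\max\{4\kappa_f^2,\kappa_g\}.\tag{8}$$

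We use a form that needs no square root. Define
$$y^t=\sum_{s<t}r^s,\qquad\phi_t(x)=f(x)+\langle y^t,x\rangle,\qquad d^t=x^{t+1}-x^t.$$
Summing (5) gives
$$q^t:=\nabla\phi_t(x^t)=-H^td^t.\tag{9}$$
Each iteration is therefore a regularized Newton step on $\phi_t$, after which the network adds the linear function $\langle r^t,\cdot\rangle$.

### B. Connection with Passivity and Dual Methods

Li, Chesi and Hong [6] view the nodes of a continuous-time gradient method as systems with a shortage of passivity, which the network compensates; see [7] for discrete time. We borrow this viewpoint and their idea of combining a Lagrangian gap with a residual. They bound the shortage but do not determine it for nonlinear nodes. Lemma 3 below gives its exact value for Newton tracking, whose metric $H^t$ changes at every step.

The use of the dual function $\min\phi_t$ as a Lyapunov function goes back at least to [15], [16]. The energy in Theorem 1 is adapted from the successive-difference norm of [17]. Our design of (7) is motivated by Pang's dual interpretation of push-sum [19].

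## IV. CONVERGENCE ANALYSIS

The following assumption, the same as in [1], is in force throughout.

**Assumption 2.** Each $f_i$ is twice differentiable, and $\mu I\preceq\nabla^2f_i\preceq LI$ with $\mu>0$.

Write $\nabla f(x^{t+1})-\nabla f(x^t)=A^td^t$, where $A^t=\int_0^1\nabla^2f(x^t+sd^t)\,ds$. Set
$$m=\epsilon+L,\qquad N^t=H^t-A^t .$$
Then $N^t$ is symmetric and
$$\|N^t-\epsilon I\|\le L-\mu,\qquad\nabla\phi_t(x^{t+1})=-N^td^t,\qquad q^{t+1}=-N^td^t+r^t.\tag{10}$$
Let $\hat x^t$ minimize $\phi_t$ over $\mathbb R^{np}$, and define
$$\Gamma^t=\phi_t(x^*)-\phi_t(x^t),\qquad G^t=\phi_t(x^t)-\phi_t(\hat x^t),\qquad\Delta^t=\phi_t(x^t)-\phi_t(x^{t+1}).$$
Inside proofs we drop the index $t$ when no confusion can arise.

**Lemma 1.** For any sequence $r^t$ in (5) and any $v\in\mathbb R^{np}$,
$$(\epsilon-\tfrac L2)\|d^t\|^2\le\Delta^t\le m\|d^t\|^2,\qquad\|q^{t+1}\|\le m\|d^t\|+\|r^t\|,\tag{11}$$
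$$\Gamma^{t+1}-\Gamma^t=\Delta^t+\langle r^t,d^t\rangle-\langle r^t,z^t-x^*\rangle,\tag{12}$$
$$G^t\le\frac{\|q^t\|^2}{2\mu},\qquad\Gamma^t+\frac43G^t\ge\frac\mu8\|x^t-x^*\|^2,\tag{13}$$
$$\phi_t(v)-\phi_t(x^t)\le\frac{\|q^t\|^2}{2L}+L\|v-x^t\|^2.\tag{14}$$

*Proof.* Convexity, smoothness and (9) give $\|d\|_H^2-\frac L2\|d\|^2\le\Delta\le\|d\|_H^2$. Together with (10), this proves (11). Identity (12) follows from $\phi_{t+1}=\phi_t+\langle r,\cdot\rangle$ and $x^{t+1}=z-d$.

Strong convexity gives the first part of (13), and also
$$\Gamma+G\ge\tfrac\mu2\|x^*-\hat x\|^2,\qquad G\ge\tfrac\mu2\|x-\hat x\|^2.$$
The second part then follows from $(a+b)^2\le4(a^2+b^2/3)$. Finally, (14) follows from smoothness and Young's inequality. ∎

The next lemma turns a one-step decrease into a linear rate. Define
$$R^t=m\|d^t\|^2+\alpha D_t(z^t),\qquad\tau=\frac m\mu+\frac L\gamma\Big(\frac1{\alpha T}+\frac{\Lambda(T-1)}m\Big).$$

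**Lemma 2.** Consider (5)–(6) under Assumption 1, with $\alpha\Lambda\le m$. Suppose that $V^t=\Gamma^t+P^t$ and $c>0$ satisfy, for all $t$,

1. $P^t\ge\frac43G^t$;
2. $V^{t+1}\le V^t-cR^t$;
3. $P^{t+1}\le\frac{12m}\mu R^t+L\|z^t-\bar z^t\|^2$.

Then, with $\delta=c/(15\tau)$,
$$V^{t+T}\le\frac{V^t}{1+\delta},\qquad\|x^t-x^*\|^2\le\frac{8V^0}\mu(1+\delta)^{-\lfloor t/T\rfloor}.\tag{15}$$

*Proof.* Since $\sum_iy_i^{t+1}=0$, we have $\phi_{t+1}(x^*)\le\phi_{t+1}(\bar z^t)$. By (3) and (11),
$$\|q^{t+1}\|^2\le2mR^t.\tag{16}$$
Apply (14) at time $t+1$ with $v=\bar z^t$. This gives
$$\Gamma^{t+1}\le\frac mLR^t+2L\|d^t\|^2+2L\|z^t-\bar z^t\|^2.$$
Hence, by condition 3,
$$V^{t+1}\le\frac{15m}\mu R^t+3L\|z^t-\bar z^t\|^2.\tag{17}$$

Let $\Sigma=\sum_{s=t}^{t+T-1}R^s$. For $t<s<t+T$,
$$z^s-z^t=-d^t+\sum_{t<j<s}d^j+2d^s.$$
The squared coefficients sum to at most $T+3\le5T/2$, so $\|z^s-z^t\|^2\le5T\Sigma/(2m)$. Inserting $D_s(z^t)\le2D_s(z^s)+2\Lambda\|z^s-z^t\|^2$ into (2) yields
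$$\gamma\|z^t-\bar z^t\|^2\le\Big(\frac2{\alpha T}+\frac{5\Lambda(T-1)}m\Big)\Sigma .$$
With (17) and condition 2, we obtain
$$V^{t+T}\le V^{t+1}\le15\tau\Sigma\le(V^t-V^{t+T})/\delta.$$
This is the first claim. The second follows from condition 1 and (13). ∎

### A. Networks with a Given Deviation

**Theorem 1.** Let Assumption 1 hold and let the network have deviation $\eta$. If
$$\epsilon-\alpha\Lambda\ge\frac{L^2}\mu\qquad\text{and}\qquad48\,\alpha\eta\,(\epsilon+L)\le\mu^2,\tag{18}$$
then Newton tracking (5)–(6) satisfies (15) with $\delta=1/(60\tau)$, for the function $V^t$ defined below.

*Proof.* With $W$ from (4), set
$$B=\alpha(I-W),\qquad Q=\epsilon I-B\succeq\frac{L^2}\mu I,\qquad s^t=q^t-Bx^t,$$
$$E^t=\tfrac12\|s^t\|_{Q^{-1}}^2+\tfrac12\|x^t\|_B^2,\qquad P^t=\frac{8m}\mu E^t,\qquad V^t=\Gamma^t+P^t.$$
Clearly $\alpha\Lambda\le m$. We verify the three conditions of Lemma 2.

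**Step 1.** By Cauchy–Schwarz and $Q+B=\epsilon I$,
$$\|q\|^2\le\|q\|_Q\|s\|_{Q^{-1}}+\|q\|_B\|x\|_B\le\sqrt{2\epsilon E}\,\|q\|.$$
Thus $G\le\epsilon E/\mu\le P/8$ by (13), which gives condition 1.

**Step 2.** Write $r=Bz+e$ with $e=\alpha(W-W^t)z$. By (4) and (18),
$$\|e\|^2\le\frac{\mu^2}{48m}\,\alpha D_t(z).\tag{19}$$
From (9) and (10),
$$s^{t+1}-s^t=Ad+Bx^{t+1}+e,\qquad s^{t+1}=-Qd+k,$$
where $k=e-(N-\epsilon I)d$. We have $\|k\|\le(L-\mu)\|d\|+\|e\|$ and $(L-\mu)^2+\mu^2\le L^2$. Cauchy–Schwarz therefore gives
$$\|k\|_{Q^{-1}}^2\le\mu\|d\|^2+\|e\|^2/\mu.\tag{20}$$

Put $\sigma=s^{t+1}-s^t$ and expand both squares in $E$ around time $t+1$:
$$\begin{aligned}E^{t+1}-E^t&=\langle-d+Q^{-1}k,\sigma\rangle-\tfrac12\|\sigma\|_{Q^{-1}}^2+\langle Bx^{t+1},d\rangle-\tfrac12\|d\|_B^2\\&\le-\langle d,Ad+e\rangle+\tfrac12\|k\|_{Q^{-1}}^2\\&\le-\frac\mu4\|d\|^2+\frac3{2\mu}\|e\|^2 .\end{aligned}$$
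The last line uses (20) and $\|d\|\|e\|\le\frac\mu4\|d\|^2+\|e\|^2/\mu$. By (19),
$$P^{t+1}-P^t\le-2m\|d\|^2+\tfrac14\alpha D_t(z).$$

Next, $\langle r,z-x^*\rangle=\alpha D_t(z)$ and $\|r\|^2\le m\alpha D_t(z)$. Using (11), (12) and $\langle r,d\rangle\le\frac m2\|d\|^2+\frac1{2m}\|r\|^2$, we get
$$\Gamma^{t+1}-\Gamma^t\le\tfrac32m\|d\|^2-\tfrac12\alpha D_t(z).$$
Adding the last two displays gives condition 2 with $c=1/4$.

**Step 3.** From $s^{t+1}=-Qd+k$, $x^{t+1}=z-d$ and (20),
$$E^{t+1}\le m\|d\|^2+\|e\|^2/\mu+\|z\|_B^2 .$$
Since $\sum_ie_i=0$,
$$\|z\|_B^2=\alpha D_t(z)-\langle z-\bar z,e\rangle\le\alpha D_t(z)+\frac{\mu^2}{8m}\|z-\bar z\|^2+\frac{2m}{\mu^2}\|e\|^2.$$
By (19), $E^{t+1}\le\frac{17}{16}R^t+\frac{\mu^2}{8m}\|z-\bar z\|^2$. Multiplying by $8m/\mu$ gives condition 3. ∎

In the setting of [1] we have $\eta=0$, so the hypothesis of [1] implies (18). The complexity is then of order
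$$\tau=\frac{\epsilon+L}\mu+\frac L{\alpha\gamma}.$$
Up to an absolute constant, the network term improves on (8) by the factor $\epsilon/L$, which exceeds $4\kappa_f$ under that hypothesis.

For $T=1$ and general $\eta$, the choice
$$\alpha=\min\Big\{\sqrt{\frac{\mu L}{\Lambda\gamma}},\ \frac\mu{\sqrt{96\eta\Lambda}},\ \frac{\mu^3}{192\eta L^2}\Big\},\qquad\epsilon=\alpha\Lambda+\frac{L^2}\mu$$
satisfies (18) and gives
$$\tau=O\Big(\kappa_f^2+\sqrt{\kappa_f\kappa_g}+\kappa_g\big(\kappa_f\sqrt{\eta/\Lambda}+\kappa_f^3\,\eta/\Lambda\big)\Big).$$
For $\eta=0$ this is $O(\kappa_f^2+\sqrt{\kappa_f\kappa_g})$ from any starting point. If moreover $\kappa_g\ge\kappa_f^3$, it has the order $\sqrt{\kappa_f\kappa_g}$ of the first-order communication lower bound in [8].

### B. Arbitrary Doubly Stochastic Networks

We now allow a much smaller $\epsilon$. Define
$$h=\frac\mu m,\qquad\nu=\frac{2m-3\mu}{2\mu^2},\qquad U^t=\Gamma^t+2(1-h)G^t .$$
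The key inequality does not involve the network.

**Lemma 3.** Let $\epsilon\ge L+\mu$. For any sequence $r^t$ in (5) and any $\theta\in(0,1]$,
$$U^{t+1}-U^t\le-\langle r^t,z^t-x^*\rangle+\frac\nu\theta\|r^t\|^2-\frac{(1-\theta)m}{12}\|d^t\|^2.\tag{21}$$

*Proof.* Note that $h\le1/3$. Put $v=x^{t+1}-\hat x^t$.

**Step 1.** Strong convexity gives $\min\phi_{t+1}\ge\phi_t(\hat x)+\langle r,\hat x\rangle-\|r\|^2/(2\mu)$. Hence
$$G^{t+1}-G^t\le-\Delta+\langle r,v\rangle+\frac{\|r\|^2}{2\mu}.$$
Combining this with (12),
$$U^{t+1}-U^t+\langle r,z-x^*\rangle\le-(1-2h)\Delta+\langle r,2(1-h)v+d\rangle+\frac{1-h}\mu\|r\|^2.\tag{22}$$

**Step 2.** Let $M=N/\mu$. By (10), its spectrum lies in $[2,\bar\lambda]$ with $\bar\lambda=1/h-1$, and $\nabla\phi_t(x^{t+1})=-\mu Md$. Strong convexity at $x^{t+1}$ gives
$$\Delta\ge\mu\langle d,(M+\tfrac12I)d\rangle.\tag{23}$$
Strong monotonicity between $x^{t+1}$ and $\hat x$ gives $-\langle Md,v\rangle\ge\|v\|^2$, that is, $\|2v+Md\|\le\|Md\|$. Therefore
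$$\|2(1-h)v+d\|\le(1-h)\|Md\|+\|((1-h)M-I)d\|.$$
The functions
$$\frac{\lambda}{\sqrt{\lambda+1/2}}\qquad\text{and}\qquad\frac{(1-h)\lambda-1}{\sqrt{\lambda+1/2}}$$
are positive and increasing for $\lambda\ge2$. Diagonalizing $M$ and using (23), we obtain
$$\|2(1-h)v+d\|^2\le\frac{(2(1-h)\bar\lambda-1)^2}{\bar\lambda+1/2}\cdot\frac\Delta\mu .$$
Here $2(1-h)\bar\lambda-1=(1-2h)(2-h)/h$ and $\bar\lambda+\frac12=(2-h)/(2h)$. The right side thus equals $4\nu_0(1-2h)\Delta$, where
$$\nu_0=\frac{(1-2h)(2-h)}{2h\mu}=\nu-\frac{1-h}\mu .$$

**Step 3.** By Young's inequality, the inner product on the right of (22) is at most $\theta(1-2h)\Delta+\nu_0\|r\|^2/\theta$. By (11) and $\epsilon\ge L$,
$$(1-2h)\Delta\ge\tfrac13(\epsilon-\tfrac L2)\|d\|^2\ge\tfrac m{12}\|d\|^2 .$$
Substituting both bounds into (22) proves (21). ∎

**Theorem 2.** Let Assumption 1 hold. If $\epsilon\ge L+\mu$ and
$$\rho:=\frac{\alpha\Lambda(2\epsilon+2L-3\mu)}{2\mu^2}<1,\tag{24}$$
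then Newton tracking (5)–(6) satisfies (15) with $V^t=U^t$ and $\delta=(1-\sqrt\rho)/(180\tau)$.

*Proof.* We have $\rho=\alpha\Lambda\nu$ and $\alpha\Lambda<1/\nu\le2\mu/3<m$. Take $P^t=2(1-h)G^t$ in Lemma 2. Condition 1 holds because $h\le1/3$. Condition 3 follows from (13) and (16).

By (3), $\nu\|r\|^2\le\rho\,\alpha D_t(z)$. Lemma 3 with $\theta=\sqrt\rho$ then gives
$$U^{t+1}-U^t\le-(1-\sqrt\rho)\Big(\alpha D_t(z)+\frac m{12}\|d\|^2\Big).$$
This implies condition 2 with $c=(1-\sqrt\rho)/12$. ∎

Since $\Lambda=2$ is always valid, the parameters can be chosen without any knowledge of the network. For example, $\epsilon=L+\mu$ and $\alpha=\mu^2/(16L)$ give $\rho\le1/4$ and the complexity
$$O(T\tau)=O\big((\kappa_f^2+T^2)/\gamma\big).\tag{25}$$

### C. Unbalanced Networks

Because Lemma 3 holds for any $r^t$, it also applies to (7).

**Theorem 3.** Let Assumption 1′ hold, let $\epsilon\ge L+\mu$, and let $\alpha\le\mu^2/(32m)$. Then (5) with (7) satisfies
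$$\|x^t-x^*\|^2\le\frac{10U^0}\mu\Big(1+\frac\alpha{C_0L}\Big)^{-\lfloor t/(nT+1)\rfloor},$$
where $C_0$ depends only on $n$, $T$ and $\underline w$.

*Proof.* **Step 1.** For $o\in\mathbb R^p$, define
$$S^t(o)=\frac\alpha2\sum_i\big[(\pi_i^t-\omega_i^t)\|\xi_i^t-o\|^2-(1-\omega_i^t)\|z_i^{t-1}-o\|^2\big],$$
$$J^t=\sum_i\big[\omega_i^t\|z_i^t-o\|^2+(\pi_i^t-\omega_i^t)\|\xi_i^t-o\|^2-\pi_i^{t+1}\|\xi_i^{t+1}-o\|^2\big],$$
$$a^t=\sum_i\omega_i^{t+1}\|z_i^t-\xi_i^{t+1}\|^2,\qquad b^t=\sum_i(1-\omega_i^t)\|z_i^t-z_i^{t-1}\|^2 .$$
Each $\xi_i^{t+1}$ is a weighted mean with total weight $\pi_i^{t+1}$. By column stochasticity, $J^t$ is the sum of the corresponding weighted squared deviations from these means. It is therefore nonnegative and independent of $o$.

Apply $2\langle u-v,u-o\rangle=\|u-o\|^2-\|v-o\|^2+\|u-v\|^2$ to both terms of $r_i^t$. This gives
$$\langle r^t,z^t-o\rangle=S^{t+1}(o)-S^t(o)+\frac\alpha2(J^t+a^t-b^t).\tag{26}$$
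Since $S^0=0$, summing (26) over time shows that $S^t(o)+\langle y^t,o\rangle$ does not depend on $o$. Consequently,
$$\phi_t(x^*)+S^t(x^*)\le\phi_t(o)+S^t(o)\quad\text{for all }o\in\mathbb R^p.\tag{27}$$

**Step 2.** Set $d^{-1}=0$ and define
$$V^t=U^t+S^t(x^*)+\frac m{48}\|d^{t-1}\|^2,\qquad\ell^t=\|d^t\|^2+\|d^{t-1}\|^2.$$
We have $\|r^t\|^2\le2\alpha^2(a^t+b^t)$ and $b^t\le\|2d^t-d^{t-1}\|^2\le5\ell^t$. The hypotheses give $\alpha\nu\le1/32$ and $\alpha\le\mu/96\le m/288$. Lemma 3 with $\theta=1/2$, together with (26), yields
$$V^{t+1}-V^t\le-\frac38\alpha a^t+\frac58\alpha b^t-\frac m{48}\ell^t\le-\frac{\alpha a^t+m\ell^t}{128}.\tag{28}$$
Also, $S^t(x^*)\ge-\alpha\|x^t-x^*\|^2-\alpha\|d^{t-1}\|^2$. By (13), it follows that $V^t\ge\frac\mu{10}\|x^t-x^*\|^2$.

**Step 3.** Let $K=nT$ and $\beta=\underline w^K$. The set of nodes reached from a given node never shrinks, and it grows every $T$ steps until it contains all nodes. Hence all entries of a product of $K$ consecutive mixing matrices are at least $\beta$, and $\beta\le\pi_i^t\le n$.

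Set $\Sigma=\sum_{s=t}^{t+K}(\alpha a^s+m\ell^s)$ and $\sigma=\sqrt{\Sigma/\alpha}$. Below, the constants in $O(\cdot)$ depend only on $n,T,\underline w$. For $t\le s\le t+K$,
$$\|z^s-z^{s-1}\|\le3\sigma,\qquad\|z_i^s-\xi_i^{s+1}\|\le\sigma/\sqrt\beta .$$
So both $z_i^s$ and $\xi_i^{s+1}$ equal $z_i^t+O(\sigma)$. For $t<s\le t+K$, (7) then gives
$$\pi_i^{s+1}\xi_i^{s+1}=\sum_jw_{ij}^s\pi_j^s\xi_j^s+O(\sigma).$$
Composing these $K$ relations and dividing by $\pi_i^{t+K+1}$, we get $z^t=Yz^t+O(\sigma)$, where $Y$ is row stochastic with entries at least $\beta^2/n$. Such a matrix contracts $\max_{i,j}\|z_i-z_j\|$ by the factor $1-\beta^2$. Therefore $\|z^t-\bar z^t\|=O(\sigma)$.

Apply (27) and (14) at time $t+1$ with $o=v=\bar z^t$. We have $S^{t+1}(\bar z^t)=O(\Sigma)$, and $\|q^{t+1}\|^2=O(m\Sigma)$ by (11). Using (13) to bound $G^{t+1}$,
$$V^{t+1}=O\big((m/\mu+L/\alpha)\Sigma\big)=O(L\Sigma/\alpha).$$
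By (28), $V^{t+K+1}\le(C_0L/\alpha)(V^t-V^{t+K+1})$. Since $V^0=U^0$, the claim follows. ∎

## V. WORST-CASE EXAMPLES

We now test the bounds on instances whose trajectories are known exactly. For a given network and parameters, call $\varrho$ *attained* if some smooth functions satisfying Assumption 2 and some $x^0\ne x^*$ give, under (5)–(6),
$$\|x^t-x^*\|=\varrho^t\|x^0-x^*\|\quad\text{for all }t.$$

### A. Construction of the Objective Functions

**Lemma 4.** Let $W^t=W$ be doubly stochastic, and let $(I-W)v=\lambda v$ with $\lambda\ne0$ and $0\ne v\in\mathbb C^n$. Let $\zeta$ solve
$$m(\zeta-1)^2+a(\zeta-1)+\alpha\lambda(2\zeta-1)=0.\tag{29}$$
Then $|\zeta|$ is attained in each of the following cases:

- $a=L$;
- $\mu<a<L$, $|\zeta|>1$, and $|v_i|=1$ for all $i$.

*Proof.* Identify $\mathbb R^2$ with $\mathbb C$ and put $c=-(m(\zeta-1)+a)v$. We construct $f_i$ such that $\nabla f_i(0)=c_i$ and, at all points $x=\zeta^tv_i$,
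$$\nabla f_i(x)=ax+c_i,\qquad\nabla^2f_i(x)=LI.$$
For $a=L$, take $f_i(x)=\frac a2\|x\|^2+\langle c_i,x\rangle$.

In the second case, add to this quadratic the bumps $\sum_{t\ge0}\psi(x-\zeta^tv_i)$, defined as follows. Fix $0<r_0<\frac12\min\{1,|\zeta|-1\}$. Let $\chi$ be smooth and nonincreasing, with $\chi=1$ on $(-\infty,-1]$ and $\chi=0$ on $[0,\infty)$. Let $\psi$ be the radial function that vanishes for $\|x\|\ge r_0$ and satisfies
$$\nabla\psi(x)=g(\|x\|)x,\qquad g(r)=(L-a)\,\chi\big(\iota\log(r/r_0)\big).$$
Then $\nabla\psi(0)=0$ and $\nabla^2\psi(0)=(L-a)I$. The Hessian eigenvalues of $\psi$ are $g$ and $g+rg'$. They lie in $[\mu-a,L-a]$ when $\iota>0$ is small. The bumps have disjoint supports that avoid the origin, so $f_i$ has the required properties and satisfies Assumption 2.

Since $\lambda\ne0$, we have $\sum_iv_i=0$, and hence $x^*=0$. Start from $x^0=v$. Induction using (29) gives $x^t=\zeta^tv$ and $q^t=-m(\zeta-1)\zeta^tv$. ∎

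### B. Effect of Network Topology

Let $C$ be the $n\times n$ cyclic shift matrix.

**Theorem 4.** Fix $0<\mu\le L$ and $\epsilon,\alpha>0$.

(a) Let $0<\eta\le\Lambda\le2$, and suppose that $\alpha\eta(2\epsilon+2L-3\mu)>2\mu^2$. Then some $\varrho>1$ is attained on a fixed network satisfying Assumption 1, (3) and (4).

(b) Let $\epsilon\ge L$. On every fixed connected network with symmetric doubly stochastic $W$, some $\varrho\ge1-4/\tau$ is attained, where $T=1$ and $\gamma=\hat\lambda_{\min}(I-W)$.

(c) On the directed ring $W=C$ with even $n\ge6$, some $\varrho$ with $\varrho^2\ge1-3456\gamma/\kappa_f^2$ is attained, where $\gamma=1-\cos(2\pi/n)$.

*Proof.* **(a)** Use the mixing matrix
$$W^t=\Big(1-\frac\Lambda2\Big)I+\frac{\Lambda+\sqrt{\eta\Lambda}}4C+\frac{\Lambda-\sqrt{\eta\Lambda}}4C^\top .$$
The Fourier vectors $v_j=e^{\mathrm ij\theta}$, with $\theta\in\frac{2\pi}n\mathbb Z$, diagonalize $I-W^t$. The eigenvalues are
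$$\lambda=\tfrac\Lambda2(1-\cos\theta)-\tfrac{\mathrm i}2\sqrt{\eta\Lambda}\sin\theta .$$
They satisfy $|\lambda|^2\le\Lambda\operatorname{Re}\lambda$ and $(\operatorname{Im}\lambda)^2\le\eta\operatorname{Re}\lambda$. Thus (3) holds, and (4) holds with $W$ the symmetric part of $W^t$. Assumption 1 holds with $T=1$.

If $L=\mu$, take $a=L$. Otherwise, take $a\in(\mu,L)$ so close to $\mu$ that $\alpha\eta(2m-3a)>2a^2$. For small $b=\alpha\lambda$, equation (29) has a root
$$\zeta=1-\frac ba-\frac{(m-2a)b^2}{a^3}+O(|b|^3).$$
Therefore
$$|\zeta|^2=1+\frac{\alpha\Lambda\theta^2}{4a^3}\big[\alpha\eta(2m-3a)-2a^2\big]+O(|\theta|^3).$$
This exceeds $1$ for $\theta=2\pi/n$ and large $n$, so Lemma 4 applies.

**(b)** With $f_i=\frac\mu2\|\cdot\|^2$ and a consensual $x^0\neq0$, the factor $\epsilon/(\epsilon+\mu)\ge1-2\mu/m$ is attained.

Next take $a=L$ and $\lambda=\gamma$ in (29). The two values of $1/(1-\zeta)$ sum to $2+L/(\alpha\gamma)$. So one root has $|\zeta|\ge1-2\alpha\gamma/L$, and its modulus is attained by Lemma 4. The larger of the two factors is at least $1-4/\tau$.

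**(c)** Here $\lambda=1-e^{\mathrm i\theta}$, so $1/\lambda=(1+\mathrm ik)/2$ with $k=\cot(\theta/2)$. We use $\theta\in\{\pi,2\pi/n\}$ and $a\in\{\min(2\mu,L),L\}$. If any corresponding root of (29) has $|\zeta|>1$, Lemma 4 finishes the proof. Assume that none does.

Substitute $w=1/(1-\zeta)-1/2$. Then
$$1-|\zeta|^2=\frac{2\operatorname{Re}w}{|w+1/2|^2},\tag{30}$$
so both roots $w_1,w_2$ have nonnegative real part. With $X=a/(2\alpha)$ and $Z=(2m-a)/(4\alpha)$, their sum and product are
$$S=1+X(1+\mathrm ik),\qquad\Pi=Z(1+\mathrm ik)-\tfrac34 .$$
Any two complex numbers with sum $S$ and product $\Pi$ satisfy
$$(\operatorname{Re}S)^2\operatorname{Re}\Pi+\operatorname{Re}S\,\operatorname{Im}S\,\operatorname{Im}\Pi-(\operatorname{Im}\Pi)^2=\operatorname{Re}w_1\operatorname{Re}w_2\,|w_1+\overline{w_2}|^2,$$
where the bar denotes complex conjugation. Hence
$$(1+X)^2(Z-\tfrac34)+k^2Z\big(X(1+X)-Z\big)\ge0.$$

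For $\theta=\pi$ we have $k=0$, so $Z\ge3/4$. For $\theta=2\pi/n$ we have $k^2\ge3$, so $Z\le(1+5X+4X^2)/3$. These two bounds force $X>1/5$, and then $Z\le18X^2$. Taking $a=\min(2\mu,L)$ and using $Z\ge L/(4\alpha)$ gives
$$\alpha\le72\mu^2/L.$$

Finally, take $a=L$ and $\theta=2\pi/n$, for which $1+k^2=2/\gamma$. Both roots have $\operatorname{Re}w\le1+X\le6X$. One of them has $|w+\frac12|^2\ge|S+1|^2/4\ge X^2/(2\gamma)$. For this root, (30) gives
$$1-|\zeta|^2\le\frac{24\gamma}X=\frac{48\alpha\gamma}L\le\frac{3456\gamma}{\kappa_f^2},$$
and $|\zeta|$ is attained by Lemma 4. ∎

Part (a) with $\eta=\Lambda$ shows that divergence is possible whenever $\rho>1$. So the threshold (24) is exact, and the constant $\nu$ in Lemma 3 cannot be reduced. For general $\eta$ and $m\ge3\mu$, divergence is possible once $\alpha\eta m>\mu^2$. The second condition in (18) is therefore necessary up to the factor 48.

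Part (b) shows that the rate of Theorem 1 has the right order on every graph, for every parameter pair allowed in [1].

Part (c) and (25) show that the best worst-case complexity over all $(\epsilon,\alpha)$ on these directed rings is $\Theta(\kappa_f^2n^2)$. Accelerated first-order methods tuned to the network depend more mildly on $\kappa_f$ [9]. By part (c), no analysis of (5)–(6) can close that gap.

## VI. CONCLUSIONS

Newton tracking converges globally and linearly without a symmetric or fixed mixing matrix, and with regularization of order $L$ in place of $L^2/\mu$. We found its exact gain threshold over doubly stochastic networks. We also determined the order of its rate on every fixed undirected graph and its optimally tuned complexity on directed rings. We have not settled the boundary case $\rho=1$, the range $\epsilon<L+\mu$, or the largest admissible gain when $\eta$ is small and $\epsilon-\alpha\Lambda<L^2/\mu$.
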